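\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}

\title{Monotonicity in Sequential Treatment Regimes\\ with Price Instruments and Forward-Looking Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when optimizing behavior delivers the threshold-crossing model used to identify the effects of treatment sequences. Treatment is binary, and the instrument is a bounded exogenous price that enters payoffs linearly. For stochastically increasing Markov prices, I give a necessary and sufficient condition. It involves price forecasts and a bound $\kappa\in[0,1]$ on how much the order of two consecutive choices affects the agent's state. For an AR(1) price with coefficient $\rho$ and discount factor $\beta$, threshold crossing holds for all such agents and all horizons if and only if $-1/2\le\beta\rho\le1/(1+\sqrt{\kappa})$. If the price is not Markov, it fails in some population. Bayesian learning about a fixed parameter from repeated, conditionally independent experiments has $\kappa=0$. Under the first condition with $\kappa=0$, and for outcomes that are functions of the state, a single instrument identifies a one-dimensional Marginal Treatment Effect (MTE) on the interior of the support of average take-up. The full curve integrates to the per-period effect of always versus never taking treatment.
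\end{abstract}

\section{Introduction}

Instrumental variables (IV) recover averages of heterogeneous treatment effects when the instrument moves everyone in the same direction (Imbens and Angrist, 1994). This monotonicity condition is equivalent to a threshold-crossing choice model (Vytlacil, 2002), on which the marginal treatment effect (MTE) is built (Heckman and Vytlacil, 2005). If treatment is chosen once and the instrument is a price, the model follows at once from utility maximization.

That argument is not available when treatment is chosen repeatedly. A low price today may signal low prices tomorrow, and today's choice changes what the agent will know and want tomorrow. A subsidy can then lead some people to enroll and others to postpone.

This paper finds the exact conditions under which the threshold model survives, for binary treatments and exogenous price instruments that enter payoffs linearly. The answer depends on the persistence of the price and on one feature of the agent: whether the \emph{order} of her past treatments matters.

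The starting point is Picchetti (2023), who proposes dynamic MTEs for agents who learn about their gains. He motivates the approach by its basis in choice theory, but takes the threshold equations as primitive. Heckman and Navarro (2007) and Han (2021) also use sequential threshold equations, which Han describes as a reduced-form approximation to a dynamic program. Work on dynamic local average treatment effects restricts compliance directly (Ferman and Tecchio, 2023; Sojitra and Syrgkanis, 2024). Heckman and Pinto (2018) derive compliance restrictions from static choice theory, and Marx, Tamer and Tang (2024) ask which dynamic choice models support parallel trends.

Several special cases are known in dynamic programming. Dixit and Pindyck (1994, Chapter 4) give sufficient conditions for a threshold in stopping problems. When the price is constant over time, monotonicity is the indexability property of Whittle (1988). It holds if the state is frozen during untreated periods (Gittins, 1979), and for arbitrary dynamics if the discount factor is below one half (Akbarzadeh and Mahajan, 2022). These last two cases sit at the endpoints of the frontier derived here. Two ideas in the proofs are borrowed. Comparing choice sequences that lead to the same state is the finite dependence device of Altu\u{g} and Miller (1998) and Arcidiacono and Miller (2011). Weighting future choices by the impulse response of the price follows Pavan, Segal and Toikka (2014).

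First, I consider stochastically increasing Markov prices and agents whose order sensitivity is at most $\kappa$. Threshold crossing holds for all of them if and only if an explicit effective price is nondecreasing in the actual price. If it is strictly increasing, every reservation-price rule is also optimal for some payoffs. This is a dynamic counterpart of Vytlacil's equivalence.

Second, I show what happens when the conditions fail. For AR(1) and two-state prices the frontier is $-1/2\le\beta\rho\le1/(1+\sqrt\kappa)$. Beyond it, with a long enough horizon, every pattern of first-period responses to finitely many prices is optimal for some agent. If lagged prices help to forecast future prices, some population violates threshold crossing even when the lags are included in the index.

Third, I turn to identification. If order is irrelevant for the agent's state and outcome, and the first result applies, a local instrumental variable (LIV) estimand with one instrument identifies a one-dimensional MTE. Agents may enter and leave treatment freely. This covers the cumulative outcomes of Bayesian agents who learn about fixed gains. I also bound the error when order matters slightly.

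\textbf{Organization of the paper:} Section 2 sets up the model and Section 3 states the results. Section 4 applies them to common research designs, Section 5 gives numerical values and Section 6 concludes. Proofs are in the Appendix.

\section{Framework}

Time runs over $t=1,\dots,T$, and $\mathbf{Z}^t=(Z_1,\dots,Z_t)$ denotes a history. In each period the agent chooses $D_t\in\{0,1\}$ and pays $Z_tD_t$. The price $Z_t$ lies in a compact set $\mathcal Z_t\subset\mathbb R$. Its conditional law after each possible history is a primitive, so conditional expectations are defined at every such history.

Everything else that is relevant to the agent is collected in a state $S_t$, $t=1,\dots,T+1$, with values in a standard Borel space. The state may contain a permanent type, taste shocks, past outcomes and beliefs. The econometrician need not observe it.

\textbf{Assumption SX:} $S_1$ is independent of $Z_1$. Given all variables up to and including $D_t$, the variables $S_{t+1}$ and $Z_{t+1}$ are independent, $S_{t+1}$ has law $P_t^{D_t}(S_t,\cdot)$, and the law of $Z_{t+1}$ depends only on $\mathbf Z^t$.

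Assumption \textbf{SX} says that prices are exogenous and affect the state only through treatment.

\textbf{Assumption FL:} The agent knows these laws, observes $(S_t,\mathbf Z^t)$ before choosing $D_t$, and maximizes
\[
\E\Big[\sum_{t=1}^T\beta^{t-1}\big(u_t(S_t,D_t)-Z_tD_t\big)\Big],
\]
where $\beta\in(0,1]$ and each $u_t$ is bounded and measurable. She takes treatment when indifferent.

A \emph{population} consists of a law for $S_1$, the kernels $P_t^d$ and the payoffs $u_t$. It satisfies \emph{threshold crossing} if there are functions $\Psi_t$ and $\eta_t$ such that the optimal choice is
\begin{equation}\label{tc}
D_t=\mathbf 1\{\Psi_t(\mathbf Z^t)\ge\eta_t(S_t)\}
\end{equation}
at every date, state and price history. This is the choice equation of Picchetti (2023), except that the past enters through the resistance $\eta_t(S_t)$, which may respond to past treatments. The agents in my counterexamples have identical observed pasts. Letting $\Psi_t$ depend on past treatments and outcomes would therefore not change any result.

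For a signed measure $e$ of total mass zero, let $\|e\|=\sup_A|e(A)|$. The \emph{order sensitivity} of a population is
\begin{equation}\label{os}
\sup_{t<T}\ \sup_s\ \big\|P_t^1P_{t+1}^0(s,\cdot)-P_t^0P_{t+1}^1(s,\cdot)\big\|\in[0,1].
\end{equation}
It compares the law of the state after the choices $(1,0)$ with its law after $(0,1)$. Let $\mathcal P_\kappa$ be the class of populations whose order sensitivity is at most $\kappa$. The class $\mathcal P_1$ contains every population.

Payoffs do not appear in \eqref{os}, so they may vary arbitrarily with calendar time even in $\mathcal P_0$. That class contains stopping problems, and dose-response models in which the past matters through the number of treatments.

It also contains Bayesian learning. Let the agent have any prior over a fixed parameter $\theta$. After choosing $d$ she sees an outcome drawn from $F_d(\cdot\mid\theta)$, independently across periods given $\theta$. Under either $(1,0)$ or $(0,1)$ she sees one draw from each distribution. The pair of draws has the same law in both cases and leads to the same posterior, so \eqref{os} is zero. Both choices may be informative, and each may be informative about the other. Order sensitivity remains zero if the state also records the running total of outcomes and an independent Markov process of taste shocks.

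Some results use the following condition on the instrument.

\textbf{Assumption M:} The law of $Z_{t+1}$ given $\mathbf Z^t$ depends only on $(t,Z_t)$ and is nondecreasing in $Z_t$ in the sense of first-order stochastic dominance.

Write $m_{t,k}=\E[Z_{t+k}\mid\mathbf Z^t]$ for the price forecasts. For a Markov price, define the \emph{effective price}
\begin{equation}\label{ep}
\Phi_t^\kappa(z)=z-\beta m_{t,1}(z)-\kappa\sum_{k=2}^{T-t}\beta^km_{t,k}(z)\quad(t<T),\qquad\Phi_T^\kappa(z)=z.
\end{equation}
For $\kappa=0$ it is the expected cost of bringing one treatment forward by one period.

\section{Monotonicity and Identification}

\subsection{Three-period toy model}

Let $T=3$ and let the price be $z$ in every period. A student can take a short course now, $(1,0,0)$, or a longer remedial course later, $(0,1,1)$. The first plan costs $z(1-\beta-\beta^2)$ more than the second. If $\beta>(\sqrt5-1)/2$, this amount is decreasing in $z$. A subsidy then pushes her \emph{out} of treatment in period 1, while it draws in a classmate who has no use for later treatment.

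The example requires that order matter. Under both plans the student has taken one treatment after two periods, yet she acts differently in period 3. If her state were the same after $(1,0)$ and $(0,1)$, she would make the same third choice, and the cost difference would be $z(1-\beta)$. If her states differ with probability $\kappa$, it can be $z(1-\beta-\kappa\beta^2)$, which is the effective price.

The next result shows that this kind of agent is the worst case at every horizon, whatever the state space and the learning process.

\subsection{Main Characterization Result}

\begin{theorem}\label{t1}
Suppose Assumptions \textbf{SX}, \textbf{FL} and \textbf{M} hold, and fix $\kappa\in[0,1]$. The following are equivalent.
\begin{enumerate}
\item[(i)] Every population in $\mathcal P_\kappa$ satisfies threshold crossing.
\item[(ii)] In every population in $\mathcal P_\kappa$ there are reservation prices $R_t(s)$ such that $D_t=\mathbf 1\{Z_t\le R_t(S_t)\}$.
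\item[(iii)] $\Phi_t^\kappa$ is nondecreasing on $\mathcal Z_t$ for every $t$.
\end{enumerate}
If every $\Phi_t^\kappa$ is strictly increasing, then for any kernels with order sensitivity at most $\kappa$ and any measurable functions $R_t$, there are payoffs under which $D_t=\mathbf 1\{Z_t\le R_t(S_t)\}$ is the optimal choice.
\end{theorem}

The last statement means that optimization implies the threshold model and nothing more. In particular, reservation prices can depend on gains and on past outcomes in any way.

The proof rests on a recursion for the net value of treatment (Lemma \ref{euler}). Apart from the expected cost of bringing a treatment forward, the recursion preserves monotonicity except for one term. That term is the kernel difference in \eqref{os} applied to the value function.

The next theorem covers two standard instruments, including negatively autocorrelated ones. An \emph{AR(1) price} satisfies $Z_{t+1}=\rho Z_t+\varepsilon_{t+1}$, with bounded i.i.d.\ innovations independent of $Z_1$. A \emph{two-state price} is a time-homogeneous Markov chain on two values, with $\rho=\Pr(\text{high}\mid\text{high})-\Pr(\text{high}\mid\text{low})$.

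\begin{theorem}\label{t2}
Suppose Assumptions \textbf{SX} and \textbf{FL} hold, the price is AR(1) or two-state, and $\mathcal Z_1$ has at least two points. Threshold crossing holds for every horizon $T$ and every population in $\mathcal P_\kappa$ if and only if
\begin{equation}\label{front}
-\frac12\le\beta\rho\le\frac1{1+\sqrt\kappa}.
\end{equation}
If \eqref{front} fails, the following holds for all large $T$. For any finite $A\subset\mathcal Z_1$ and any $B\subset A$, some agent with order sensitivity at most $\kappa$ takes treatment in period 1 at the prices in $B$ and refuses it at the prices in $A\setminus B$.
\end{theorem}

There is thus no intermediate case. Inside the interval, optimization gives full monotonicity. Outside it, mixtures of optimizing agents produce any distribution of first-period compliance types, and the Wald ratio can be negative when every individual effect is positive.

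Equation \eqref{tc} allows the index to depend on lagged instruments, which might seem to accommodate prices with longer memory. It does not.

\begin{theorem}\label{t3}
Suppose Assumptions \textbf{SX} and \textbf{FL} hold. If every population in $\mathcal P_0$ satisfies threshold crossing, then the law of $(Z_{t+1},\dots,Z_T)$ given $\mathbf Z^t$ depends only on $Z_t$, for every $t<T$. Lagged prices then affect no agent's choice, given her state and the current price.
\end{theorem}

The Markov part of Assumption \textbf{M} is therefore necessary, for every $\kappa$. The result is related to the finding of Mogstad, Torgovitsky and Walters (2021) that a single index in several instruments restricts the heterogeneity of choices. Here the second instrument is news about future prices.

\subsection{Main Identification Result}

Let the outcome be a bounded measurable function of the end-of-period state, $Y_t=y_t(S_{t+1})$. The bound on order sensitivity then restricts the outcome as well. In the Bayesian model of Section 2, the running total of outcomes qualifies with $\kappa=0$.

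Let $Y_t(\mathbf d^t)$ be the outcome when the sequence $\mathbf d^t$ is imposed, and let $N_t=D_1+\dots+D_t$. Define
\[
\tau_t(s)=(P_t^1-P_t^0)y_t(s),\qquad p_t(z)=\frac1t\,\E[N_t\mid Z_1=z].
\]
Thus $\tau_t(s)$ is the expected effect of treatment in period $t$ for an agent in state $s$, and $p_t$ is the average take-up rate. For first-period prices $z<z'$, the reduced form and the first stage are
\[
RF_t=\E[Y_t\mid Z_1=z]-\E[Y_t\mid Z_1=z'],\qquad FS_t=t\,\big(p_t(z)-p_t(z')\big).
\]

\begin{theorem}\label{t4}
Suppose Assumptions \textbf{SX}, \textbf{FL} and \textbf{M} hold, the population is in $\mathcal P_\kappa$, and condition (iii) of Theorem \ref{t1} holds. Fix $t\le T$.
\begin{enumerate}
\item[(a)] Let $\kappa=0$. Let $S^*$ have the law of $S_t$ after an imposed sequence whose number of treatments is uniform on $\{0,\dots,t-1\}$. Then $p_t$ is nonincreasing. There is a standard uniform variable $V$, whose joint law with $S^*$ does not depend on $y_t$, such that $MTE_t(v):=\E[\tau_t(S^*)\mid V=v]$ satisfies
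\begin{align}
\E[Y_t\mid Z_1=z]&=\E[Y_t(0,\dots,0)]+t\int_0^{p_t(z)}MTE_t(v)\,dv,\label{liv}\\
\E[Y_t(1,\dots,1)]-\E[Y_t(0,\dots,0)]&=t\int_0^1MTE_t(v)\,dv.\label{ate}
\end{align}
\item[(b)] Let $\kappa t^2\le1$ and $F=\max_{k\le t}|FS_k|$. There is a nonnegative measure $\delta$ on states, with total mass $|\delta|$, such that
\[
\Big|RF_t-\int\tau_t\,d\delta\Big|\le2\kappa t\,F\,(\sup y_t-\inf y_t),\qquad\big|FS_t-|\delta|\big|\le\kappa t^2F.
\]
\end{enumerate}
\end{theorem}

By \eqref{liv}, for almost every $p$ in the interior of the support of $p_t(Z_1)$,
\[
MTE_t(p)=\frac1t\,\frac{\partial\,\E[Y_t\mid p_t(Z_1)=p]}{\partial p}.
\]
With a binary instrument and $FS_t>0$, the ratio $RF_t/FS_t$ is the average of $MTE_t$ between the two take-up rates. It resembles the average causal response of Angrist and Imbens (1995), who assume that treatment intensity is monotone in the instrument. Here the nonnegative weights follow from optimization. As in the static case, the integral in \eqref{ate} is recovered from the curve only with full support or by extrapolation.

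Picchetti (2023) shows that the cross-derivative of the mean outcome in the period-specific propensity scores has no clear causal meaning. Part (a) gives conditions under which a first derivative does. It needs neither a separate instrument for each period nor data on intermediate outcomes.

The errors in part (b) are proportional to the largest first stage, so they shrink with the strength of the instrument. They cannot be dropped. For every $\kappa>0$, the Appendix gives a population with i.i.d.\ prices in which $\tau_3>0$ everywhere and $RF_3/FS_3<0$.

\section{Motivating Examples}

Consider first an experiment that draws a new subsidy independently in each period. Forecasts are constant, so Theorem \ref{t1} applies with $\kappa=1$. The threshold model needs no restriction on the state dynamics in this design.

Next, consider a single lottery whose winners receive a known subsidy $a_t>0$ in each period $t$. The price satisfies Assumption \textbf{M}, and condition (iii) becomes
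\[
a_t\ge\beta a_{t+1}+\kappa\sum_{k=2}^{T-t}\beta^ka_{t+k}\qquad\text{for all }t<T.
\]
For the Bayesian learners of Section 2, any schedule that is nonincreasing in present value works. The IV regression of cumulative outcomes on cumulative take-up then has nonnegative weights at every horizon. For unrestricted agents, it is enough that the present value of the subsidy halve in each period.

Finally, some small order effects, such as habits, are not small in the sense of \eqref{os}. The recursion behind Theorem \ref{t1} still applies to them. Add a term $\gamma D_tD_{t-1}$ to the payoffs of a population in $\mathcal P_0$, and let the price be two-state with $\rho\ge0$ and a gap $a$ between its values. The Appendix shows that threshold crossing holds if
\begin{equation}\label{habit}
(1-\beta\rho)\,a\ge(\beta\rho)^2|\gamma|.
\end{equation}

\section{Numerical Illustration}

Table 1 evaluates the formulas at $\beta=0.95$. The first row comes from Theorem \ref{t2}. The second gives the longest horizon over which a lottery for a constant subsidy satisfies condition (iii).

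\begin{table}[h]
\centering
\caption{Limits on persistence that guarantee threshold crossing}
\begin{tabular}{c|ccccc}
\hline
Order sensitivity $\kappa$&0&0.01&0.04&0.25&1\\\hline
Largest AR(1) coefficient $\rho$&1.053&0.957&0.877&0.702&0.526\\
Longest constant subsidy (periods)&any&8&3&2&2\\\hline
\end{tabular}
\end{table}

The frontier falls quickly near $\kappa=0$. These are worst-case limits, and a particular population may satisfy monotonicity beyond them.

\section{Conclusion}

With an exogenous price instrument and payoffs linear in the price, the threshold model for treatment sequences has an exact foundation in dynamic optimization. For stochastically increasing Markov prices, that foundation is the monotonicity of the effective price. Bayesian learning about fixed gains is compatible even with a permanent instrument, and it leads to a one-dimensional MTE for cumulative outcomes. When the order of treatments matters, the same guarantee requires a less persistent instrument.

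Three limitations remain. The bound $\kappa$ concerns a latent state and is assumed rather than estimated. For Markov prices outside Assumption \textbf{M}, I obtain an exact condition only in the AR(1) and two-state cases. Lastly, reservation prices depend on the law of future prices, so the MTE of Theorem \ref{t4} need not be invariant to policies that change that law.

\section*{Appendix}

\subsection*{Two lemmas}

Kernels act on the state argument of a function. Set $W_{T+1}=0$ and
\[
Q_t^d(s,\mathbf z^t)=u_t(s,d)-z_td+\beta\,\E\big[P_t^dW_{t+1}(s,\mathbf Z^{t+1})\mid\mathbf z^t\big],\qquad W_t=\max\{Q_t^0,Q_t^1\}.
\]
The agent takes treatment if and only if $\Delta_t:=Q_t^1-Q_t^0\ge0$. In this subsection the price is Markov, so these functions depend on $\mathbf z^t$ only through $z_t$.

Write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $\osc f=\sup f-\inf f$. I repeatedly use the inequality $|\int f\,de|\le\|e\|\osc f$, valid when $e$ has total mass zero.

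\begin{lemma}\label{euler}
For $t<T$ there is a function $g_t$ of the state alone such that
\begin{align*}
\Delta_t(s,z)={}&g_t(s)-z+\beta m_{t,1}(z)\\
&+\beta\,\E\big[P_t^1\Delta_{t+1}^+(s,Z_{t+1})-P_t^0\Delta_{t+1}^-(s,Z_{t+1})\mid Z_t=z\big]\\
&+\beta^2\,\E\big[(P_t^1P_{t+1}^0-P_t^0P_{t+1}^1)W_{t+2}(s,Z_{t+2})\mid Z_t=z\big].
\end{align*}
The last line is zero when $t=T-1$.
\end{lemma}

\begin{proof}
Substitute $W_{t+1}=Q_{t+1}^0+\Delta_{t+1}^+$ in $Q_t^1$, and $W_{t+1}=Q_{t+1}^1+\Delta_{t+1}^-$ in $Q_t^0$. With expectations conditional on $Z_t=z$, this gives
\begin{align*}
Q_t^1&=u_t(\cdot,1)-z+\beta P_t^1u_{t+1}(\cdot,0)+\beta\,\E P_t^1\Delta_{t+1}^++\beta^2\,\E P_t^1P_{t+1}^0W_{t+2},\\
Q_t^0&=u_t(\cdot,0)-\beta m_{t,1}(z)+\beta P_t^0u_{t+1}(\cdot,1)+\beta\,\E P_t^0\Delta_{t+1}^-+\beta^2\,\E P_t^0P_{t+1}^1W_{t+2}.
\end{align*}
Subtract the second line from the first.
\end{proof}

Start two copies $Z$ and $Z'$ of the price from $z$ and $z'$ at date $t$. Update both by applying their conditional quantile functions to the same i.i.d.\ uniform draws. Under Assumption \textbf{M}, $z\le z'$ implies $Z_k\le Z_k'$ at all later dates. For an AR(1) or two-state price, $\E|Z_{t+k}'-Z_{t+k}|=|\rho|^k|z'-z|$.

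\begin{lemma}\label{osc}
For $1\le j\le T-t$, the function $s\mapsto\beta^j\,\E[W_{t+j}(s,Z_{t+j})-W_{t+j}(s,Z_{t+j}')]$ has oscillation at most $\sum_{k=j}^{T-t}\beta^k\,\E|Z_{t+k}'-Z_{t+k}|$.
\end{lemma}

\begin{proof}
For every date $r$, state $s$ and pair of prices $(x,x')$,
\[
W_r(s,x)-W_r(s,x')\le\sum_{k=0}^{T-r}\beta^k\,\E\big[(Z_{r+k}'-Z_{r+k})^+\mid Z_r=x,\ Z_r'=x'\big].
\]
This follows by backward induction. If the bound holds at $r+1$, it holds for $Q_r^d(s,x)-Q_r^d(s,x')$ for each $d$, because $(x'-x)d\le(x'-x)^+$. It then holds for the maxima. Exchanging the two copies gives a lower bound in terms of negative parts. Neither bound depends on $s$. Take $r=t+j$ and average.
\end{proof}

Taking $j=1$ in Lemma \ref{osc} yields
\begin{equation}\label{crude}
\big|\Delta_t(s,z)-\Delta_t(s,z')-(z'-z)\big|\le\sum_{k=1}^{T-t}\beta^k\,\E|Z_{t+k}'-Z_{t+k}|.
\end{equation}

\subsection*{A family of test agents}

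The price need not be Markov in this subsection. Fix a date $t<T$. A test agent's state consists of her count of past treatments and a label. The label follows a finite exogenous Markov chain and is constant up to date $t$. Her order sensitivity is zero.

In each state, either the choice is free or one action is required. In a free choice, treatment pays a specified amount and abstention pays zero. A required action pays zero and the other action pays $-L$. Prices are bounded and every state has an unpenalized action, so requirements are obeyed when $L$ is large.

The choice at date $t$ is free, and treatment pays $v$. At all other dates abstention is required unless stated otherwise. The agent reaches date $t$ with count zero, and her net value of treatment is
\[
\Delta_t=v-z_t+f(\mathbf z^t),
\]
where $f$ is the difference between her two discounted continuation values. Besides $f=0$, the following functions are available.

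\begin{enumerate}
\item[(F1)] $f=\pm\beta^km_{t,k}$. At date $t+k$, require treatment only at count 0 for the plus sign, or only at count 1 for the minus sign.
\item[(F2)] $f=\pm\beta\,\E[(w-Z_{t+1})^+\mid\mathbf z^t]$. At date $t+1$, allow a free choice with payoff $w$ only at count 1 for the plus sign, or only at count 0 for the minus sign.
\item[(F3)] $f=\sum_{k\ge1}(-\beta)^km_{t,k}$. Require treatment at $t+k$ for odd $k$ along the path that starts with $D_t=1$, and for even $k$ along the other path. The two counts always differ by one or two, so the requirements never conflict.
\item[(F4)] $f=\beta m_{t,1}+\kappa\sum_{k\ge2}\beta^km_{t,k}$. At date $t+1$ and count 0, require treatment. Add to the state a permanent flag that this particular treatment switches on with probability $\kappa$. A flagged agent is required to take treatment at all later dates.
\end{enumerate}

In (F4), exchanging two consecutive choices leaves the count unchanged and changes the probability of the flag by at most $\kappa$. The order sensitivity is therefore at most $\kappa$. Finite convex combinations of these functions are also available, by drawing the label between dates $t$ and $t+1$.

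If $f(\mathbf z^t)-z_t$ differs between two histories, $v$ can be chosen so that the agent takes treatment only at the history where it is larger. \emph{Hence two test agents who strictly rank two histories in opposite ways form a population that violates \eqref{tc}.} Both abstain before date $t$ and can be given the same earlier outcomes.

\subsection*{Proof of Theorem 1}

\emph{(iii) implies (ii).} I show by backward induction that, for $z<z'$,
\begin{equation}\label{key}
\Delta_t(s,z)-\Delta_t(s,z')\ge\Phi_t^\kappa(z')-\Phi_t^\kappa(z)\ge0.
\end{equation}
At $t=T$ the first inequality is an equality. Suppose \eqref{key} holds at $t+1$. Then $\Delta_{t+1}^+$ and $-\Delta_{t+1}^-$ are nonincreasing in the price. By Assumption \textbf{M}, the second line of Lemma \ref{euler} is nonincreasing in $z$.

The coupled prices are ordered, so $\E|Z_{t+k}'-Z_{t+k}|=m_{t,k}(z')-m_{t,k}(z)$. By \eqref{os} and Lemma \ref{osc} with $j=2$, the third line of Lemma \ref{euler} changes between $z$ and $z'$ by at most
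\[
\kappa\sum_{k=2}^{T-t}\beta^k\big(m_{t,k}(z')-m_{t,k}(z)\big).
\]
Adding the change in the first line gives \eqref{key}.

All forecasts are nondecreasing, so (iii) implies that each $\beta m_{t,1}$ is 1-Lipschitz. Iterating gives $\beta^k\,\E|Z_{t+k}'-Z_{t+k}|\le z'-z$. By \eqref{crude}, $\Delta_t(s,\cdot)$ is continuous. Let $R_t(s)$ be the largest $z\in\mathcal Z_t$ with $\Delta_t(s,z)\ge0$, or $\min\mathcal Z_t-1$ if there is none. This proves (ii).

\emph{(ii) implies (i).} Take $\Psi_t=-z_t$ and $\eta_t=-R_t$.

\emph{(i) implies (iii).} Suppose $\Phi_t^\kappa(z)>\Phi_t^\kappa(z')$ for some $z<z'$. Then $t<T$. The agent (F4) has $\Delta_t=v-\Phi_t^\kappa$, which is larger at $z'$. The agent with $f=0$ has the opposite ranking. Together they violate (i).

\emph{Rationalization.} Construct payoffs backward, with $u_t(s,0)=0$. Once later payoffs are fixed, $\Delta_t(s,z)=u_t(s,1)-H_t(s,z)$, where $H_t$ is bounded and does not involve $u_t$. By \eqref{key}, $H_t(s,\cdot)$ is strictly increasing. If $R_t(s)\ge\min\mathcal Z_t$, let $\bar z(s)$ be the largest point of $\mathcal Z_t$ not exceeding $R_t(s)$, and set $u_t(s,1)=H_t(s,\bar z(s))$. Otherwise set $u_t(s,1)=H_t(s,\min\mathcal Z_t)-1$. Then $\Delta_t(s,z)\ge0$ exactly when $z\le R_t(s)$. \qed

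\subsection*{Proof of Theorem 2}

Put $x=\beta\rho$. Each $\beta^km_{t,k}$ is affine with slope $x^k$.

For $x\ge0$, Assumption \textbf{M} holds. For $t<T$ the slope of $\Phi_t^\kappa$ is $1-x-\kappa\sum_{k=2}^{T-t}x^k$. If $\kappa=0$, it is nonnegative exactly when $x\le1$. If $\kappa>0$, it is nonnegative at all horizons exactly when $x<1$ and $(1-x)^2\ge\kappa x^2$. In both cases the condition is $x\le1/(1+\sqrt\kappa)$, and Theorem \ref{t1} applies.

For $-1/2\le x<0$, the right side of \eqref{crude} is at most $|z'-z|\sum_{k\ge1}|x|^k\le|z'-z|$. Hence $\Delta_t(s,\cdot)$ is continuous and nonincreasing, and threshold crossing follows as before.

Now suppose \eqref{front} fails, and take $t=1$. For large $T$, some test agent has an affine function $f_0$ with slope $\sigma>1$. If $x>1/(1+\sqrt\kappa)$, use (F4). If $x<-1/2$, use (F3), whose slope is $\sum_{k=1}^{T-1}|x|^k$.

The functions $h_w(z)=\beta\,\E[(w-Z_2)^+\mid Z_1=z]$, $w\in\mathbb R$, span all functions on $A$. To see this, suppose $\sum_{z\in A}\lambda_zh_w(z)=0$ for all $w$. Taking right derivatives in $w$ gives $\sum_z\lambda_z\Pr(Z_2\le w\mid z)=0$ for all $w$. Since $\rho\ne0$, these distribution functions are linearly independent. In the two-state case they are distinct and there are at most two. In the AR(1) case they are distinct translates of a law with bounded support, so the leftmost one with a nonzero coefficient cannot be cancelled. Thus $\lambda=0$.

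Choose a finite combination $\sum_jc_jh_{w_j}$ that is positive on $B$ and negative on $A\setminus B$. Scale it so that $\sum_j|c_j|\le1-1/\sigma$. Then
\[
f=f_0/\sigma+\sum_jc_jh_{w_j}
\]
is a convex combination of $f_0$, the functions (F2) and zero. Since $f_0(z)/\sigma-z$ is constant, $v$ can be chosen so that $\Delta_1=\sum_jc_jh_{w_j}$. This agent has the required response. Applying the construction to the two singleton subsets of a two-point set shows that threshold crossing fails. \qed

\subsection*{Proof of Theorem 3}

Fix two histories $\mathbf z^t$ and $\tilde{\mathbf z}^t$ with the same current price. By hypothesis, $f(\mathbf z^t)-f(\tilde{\mathbf z}^t)$ cannot take both strict signs across test agents with order sensitivity zero. By (F1), every forecast $m_{t,k}$ is the same at the two histories.

Given $\mathbf w=(w_{t+1},\dots,w_T)$ and $\epsilon\in(0,1)$, consider the following option. At date $k>t$ the agent may take treatment for a payoff $w_k$, provided she took it at all dates $t+1,\dots,k-1$ and an exogenous signal is still on. The signal is on at $t+1$ and survives each later period with probability $\epsilon$. Let $C(\mathbf w\mid\mathbf z^t)$ be the value of this option, discounted to date $t$.

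Two test agents hold this option. The first has a free choice at date $k>t$ when the signal is on and her count is $k-t$. For her, $f=C$. The second is required to take treatment at count $k-t$, and has the free choice when the signal is on and her count is $k-t-1$. For her, $f=-\sum_{k\ge1}\beta^km_{t,k}-C$. The forecasts agree, so these two agents would rank the histories in opposite ways unless
\begin{equation}\label{same}
C(\mathbf w\mid\mathbf z^t)=C(\mathbf w\mid\tilde{\mathbf z}^t)\qquad\text{for all }\mathbf w\text{ and }\epsilon.
\end{equation}

Let $G$ and $\tilde G$ be the distribution functions of $(Z_{t+1},\dots,Z_T)$ at the two histories. Fix $\mathbf w$, and obtain $\mathbf w'$ by raising $w_T$ by $\epsilon$. Under either payoff vector, the value of keeping the option open lies in $[0,c\epsilon]$, for a constant $c\ge1$ that does not depend on $\epsilon$. At date $T$ this value is zero. An open option is therefore exercised at date $k$ if $Z_k\le w_k$, and only if $Z_k\le w_k+c\epsilon$.

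The rule that is optimal for $\mathbf w$ is feasible for $\mathbf w'$, and conversely. The signal survives to $T$ with probability $\epsilon^{T-t-1}$, independently of prices. Hence
\[
G(\mathbf w)\le\frac{C(\mathbf w'\mid\mathbf z^t)-C(\mathbf w\mid\mathbf z^t)}{(\beta\epsilon)^{T-t}}\le G(\mathbf w+c\epsilon\mathbf 1).
\]
The same bounds hold at the other history. By \eqref{same}, $G(\mathbf w)\le\tilde G(\mathbf w+c\epsilon\mathbf 1)$. Letting $\epsilon\downarrow0$ gives $G\le\tilde G$, and symmetry gives equality. The price is thus Markov, and backward induction shows that $\Delta_t$ depends only on $(s,z_t)$. \qed

\subsection*{Proof of Theorem 4}

By Assumption \textbf{SX}, the state still evolves by the kernels $P_k^d$ after conditioning on the entire price path. By Theorem \ref{t1}, a given path induces the rules $a_k(s)=\mathbf 1\{z_k\le R_k(s)\}$, and a lower path induces larger rules.

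\emph{Step 1: comparing two ordered rules.} Take any $\{0,1\}$-valued rules with $a_k\ge a_k'$ for all $k$. Let $\mu_k$ and $\mu_k'$ be the resulting laws of $S_k$. Write $a\mu$ for the measure with density $a$ with respect to $\mu$. Put $J_k=P_k^1-P_k^0$ and $P_k^a=P_k^0+a_kJ_k$, so that $\mu_{k+1}=\mu_kP_k^a$.

Define nonnegative measures by $\delta_1=(a_1-a_1')\mu_1$ and
\begin{equation}\label{rec}
\delta_k=a_k(\delta_{k-1}P_{k-1}^1)+(1-a_k)(\delta_{k-1}P_{k-1}^0)+(a_k-a_k')\mu_k'.
\end{equation}
Let $e_k=\mu_{k+1}-\mu_{k+1}'-\delta_kJ_k$. This measure has total mass zero, and $e_1=0$. For $k\ge2$,
\begin{align*}
\mu_{k+1}-\mu_{k+1}'&=(e_{k-1}+\delta_{k-1}P_{k-1}^1-\delta_{k-1}P_{k-1}^0)P_k^a+[(a_k-a_k')\mu_k']J_k,\\
\delta_{k-1}P_{k-1}^1P_k^a&=\delta_{k-1}P_{k-1}^1P_k^0+[a_k(\delta_{k-1}P_{k-1}^1)]J_k,\\
\delta_{k-1}P_{k-1}^0P_k^a&=\delta_{k-1}P_{k-1}^0P_k^1-[(1-a_k)(\delta_{k-1}P_{k-1}^0)]J_k.
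\end{align*}
Substituting the last two lines in the first gives
\[
e_k=e_{k-1}P_k^a+\delta_{k-1}(P_{k-1}^1P_k^0-P_{k-1}^0P_k^1).
\]
Markov kernels do not increase $\|\cdot\|$, so
\begin{equation}\label{err}
\|e_k\|\le\kappa\sum_{j<k}|\delta_j|.
\end{equation}
Since $\delta_{k-1}J_{k-1}=\mu_k-\mu_k'-e_{k-1}$, equation \eqref{rec} can also be written as
\begin{equation}\label{lin}
\delta_k=\delta_{k-1}P_{k-1}^0+a_k\mu_k-a_k'\mu_k'-a_ke_{k-1}.
\end{equation}

\emph{Step 2: part (b).} Apply Step 1 to the coupled price paths started from $z<z'$. Let $\bar\delta_k$ be the average of $\delta_k$ over these paths, and let $M=\max_{k\le t}|\bar\delta_k|$. The mass of $a_k\mu_k$ is the probability of treatment at date $k$. Taking masses in \eqref{lin}, summing over dates and using \eqref{err} gives
\[
\big||\bar\delta_k|-FS_k\big|\le\kappa t^2M/2\qquad(k\le t).
\]
Thus $M\le F+M/2$, so $M\le2F$. This proves the bound on the first stage with $\delta=\bar\delta_t$. The difference $RF_t-\int\tau_t\,d\bar\delta_t$ is the average of $\int y_t\,de_t$. By \eqref{err}, it is at most $\kappa tM\osc y_t$ in absolute value.

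\emph{Step 3: part (a).} Now every $e_k$ is zero. For any rule define $\omega_1=a_1\mu_1$ and $\omega_k=\omega_{k-1}P_{k-1}^0+a_k\mu_k$. The mass of $\omega_t$ is the expected value of $N_t$. For ordered rules, \eqref{lin} gives $\omega_t-\omega_t'=\delta_t\ge0$.

The never-treat rule has $\omega_t=0$. Comparing any rule with it shows that the expected outcome under that rule is
\begin{equation}\label{rep}
\E[Y_t(0,\dots,0)]+\int\tau_t\,d\omega_t.
\end{equation}
For the always-treat rule, $\omega_t$ is the sum over $n=0,\dots,t-1$ of the laws of $S_t$ after $n$ treatments followed by $t-1-n$ abstentions. Order is irrelevant, so this measure is $t$ times the law of $S^*$.

Let $\bar\omega_z$ be the average of $\omega_t$ over price paths given $Z_1=z$. By the coupling, $\bar\omega_z/t$ is nonincreasing in $z$. It has mass $p_t(z)$ and lies between $G_0:=0$ and $G_1:=\text{law}(S^*)$. Ordered measures with equal mass coincide, so we may define $G_{p_t(z)}=\bar\omega_z/t$.

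For $p<p'$, the measure $G_{p'}-G_p$ is nonnegative with mass $p'-p$. Extend the family to the closure of its index set by continuity, and to the rest of $[0,1]$ by linear interpolation. The same property then holds for all $p<p'$. The densities $dG_p/dG_1$ can be chosen nondecreasing over rational $p$. Their right-continuous version is a conditional distribution function for a variable $V$ given $S^*$, with
\[
\Pr(S^*\in\cdot\,,\ V\le p)=G_p.
\]
Since $G_p$ has mass $p$, $V$ is uniform. Moreover $\int\tau_t\,dG_p=\int_0^pMTE_t(v)\,dv$. Equations \eqref{liv} and \eqref{ate} now follow from \eqref{rep}. \qed

\subsection*{Details of the examples}

\emph{Sign reversal for $\kappa>0$.} Let $T=3$, with i.i.d.\ prices on two values $z<z'$. One third of the population are test agents (F4) at date 1, and two thirds have $f=0$. Choose their payoffs $v$ so that all take treatment in period 1 at $z$ and not at $z'$. Let $Y_3=\theta N_3$, with $\theta=3/\kappa$ in the first group and $\theta=1$ in the second. Then $\tau_3=\theta>0$. The low price changes the mean of $N_3$ by $-\kappa$ in the first group and by $1$ in the second. Hence $FS_3=(2-\kappa)/3>0$ and $RF_3=-1/3$.

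\emph{Habits.} Add the last choice to the state. The original kernels have order sensitivity zero, so the integrand in the third line of Lemma \ref{euler} is an average of
\[
W_{t+2}((s,0),z)-W_{t+2}((s,1),z).
\]
This difference lies between $0$ and $-\gamma$. The coupled prices differ at date $t+2$ with probability $\rho^2$, so the third line changes by at most $(\beta\rho)^2|\gamma|$ between the two prices. The first line falls by $(1-\beta\rho)a$. Under \eqref{habit}, the induction in the proof of Theorem \ref{t1} again shows that $\Delta_t(s,\cdot)$ is nonincreasing.

\end{document}
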